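\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Lower Bounds for Distributed Parameter Estimation\\ in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ sensors holds one sample from a distribution indexed by $\theta\in\R^d$ and may write $k$ bits on a public blackboard. Han, \"Ozg\"ur and Weissman bounded the minimax risk of this problem from below for losses that split over coordinates. We prove a finite-sample lower bound for every norm. It compares the estimation error with a Gaussian vector whose precision matrix has bounded trace. The trace grows like $n2^k$ when the score has finite variance, and like $nk$ when the score is sub-Gaussian.

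For the Gaussian location and product Bernoulli models, a two-round protocol shows that the bound gives the minimax risk up to absolute constants for all norms once $nk\gtrsim d^2\log(ed/k)$. Down to $nk\asymp d\log^2(ed)$, it remains sharp for symmetric norms and loses at most one logarithm for the others. In this range it closes the known logarithmic gap for the $\ell_\infty$ loss.

The proof replaces testing on a cube by two geometric inequalities. The first dominates the nonlinear information in a quantized sample by a single quadratic form. The second shows that a random vector whose short translates are hard to distinguish is large in every norm.
\end{abstract}

\tableofcontents

\section{Introduction}

When data are gathered by many devices and sent over slow links, the number of bits per observation limits accuracy just as the number of observations does. This effect is well understood when accuracy is an average over coordinates. Many tasks instead require a guarantee for all coordinates at once, or for a prescribed family of linear queries. The sensors must then decide which directions deserve their bits, and a lower bound has to cover every such decision, including adaptive ones.

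Formally, sensor $i$ observes $X_i$, where
\[
X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}P_\theta,\qquad \theta\in\Theta\subseteq\R^d .
\]
In a blackboard protocol the sensors write bits one at a time, and the bits already written determine who writes next. Each sensor writes $k\ge1$ bits in total. Public and private randomness are allowed. An estimator $\widehat\theta$ sees the transcript $Y$ and the public randomness. For an arbitrary seminorm $\|\cdot\|$ on $\R^d$ we study
\[
R^\star=\inf_{\Pi_{\mathsf{BB}}}\inf_{\widehat\theta}\sup_{\theta\in\Theta}\E_\theta\|\widehat\theta-\theta\| ,
\]
where the first infimum is over blackboard protocols.

Han, \"Ozg\"ur and Weissman \cite[Theorems 1 and 2]{HOW} treat losses that grow linearly with the Hamming distance on a cube of parameters. For regular models they show that the error per coordinate is at least of order $\sqrt{d/T}$. Here $T=n(2^k\wedge d)I_0$ if the score has variance at most $I_0$ in each direction, and $T=n(k\wedge d)\Sigma_0$ if it is sub-Gaussian with parameter $\Sigma_0$. We show that $T$ is a budget of precision that constrains the error in every norm. The relevant quantity is
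\begin{equation}\label{eq:w}
\w(T,U)=\inf\big\{\E\|A^{-1/2}Z\|:\ 0\prec A\preceq U\,\Id,\ \tr A\le T\big\},\qquad Z\sim\mathcal N(0,\Id).
\end{equation}
This is the smallest expected norm of a Gaussian error with total precision $T$, of which at most $U$ goes to any one direction. Our contributions are the following.

\begin{enumerate}
\item For general models and every seminorm, we bound $R^\star$ from below by $\w(T,U)$ divided by an explicit factor. The factor is always $O(\log(ed))$, and it is bounded beyond an explicit sample size.
\item We prove a matching upper bound for the Gaussian location and product Bernoulli models. When $nk\gtrsim d^2\log(ed/k)$, their minimax risk is of order $\w(nk,n)$, with constants that do not depend on the norm.
\item We extend the geometric inequalities of \cite{HOW} from the score to nonlinear approximations of the likelihood ratio. We also prove a Gaussian comparison inequality that uses only short translations.
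\end{enumerate}

\subsection{Related Work}

Communication lower bounds for mean estimation under the squared $\ell_2$ loss were developed in \cite{ZDJW,GMN,BGMNW}. For general models, the work closest to ours is \cite{HOW} and three later papers. Barnes, Han and \"Ozg\"ur \cite{BHO} bound the Fisher information of the transcript and obtain results for the squared $\ell_2$ loss. Acharya, Canonne, Sun and Tyagi \cite{ACST} treat $\ell_p$ losses under general information constraints, with upper and lower bounds that differ by a logarithmic factor at $p=\infty$. Chen and \"Ozg\"ur \cite{CO} extend the Fisher information method to all finite $p$ through Efroimovich's inequality. These arguments control either coordinatewise errors or the entropy of the error, and neither determines its expected norm. General norms have also been studied for statistical queries \cite{LNRW}, where the distribution is unrestricted within a ball.

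Without communication constraints, the local asymptotic minimax theorem \cite{Hajek} compares the error with a Gaussian vector in every norm, for a fixed model as $n\to\infty$. We are not aware of a finite-sample counterpart for $k$-bit protocols that is sharp uniformly over norms and dimensions.

Our comparison inequality builds on recent work on majorizing measures. Zadik \cite{Zadik} proved Talagrand's theorem through a Bayesian estimation problem; see also the integral formulas in \cite{PZ1}. Pathak and Zhivotovskiy \cite{PZ2} extended its lower bound to every centered random vector \emph{all} of whose translates satisfy a quadratic bound in Kullback--Leibler divergence. Quantized samples give a useful quadratic bound only for short translations (Section~\ref{sec:disc}). We therefore stop an argument of this kind at a random scale, using the information-theoretic chaining of \cite{AAV}. We handle the remaining scales with the polynomial multiplier from Pisier's estimate of the $K$-convexity constant \cite[Chapter 2]{Pisier}.

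\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $\proj_K$ for the Euclidean projection onto a closed convex set $K$. A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. A seminorm has \emph{order} $r$ if it is a finite sum of seminorms, each vanishing on a subspace of codimension at most $r$. Thus $\ell_1$ has order $1$, and every seminorm has order $d$.

The law of $q(X)$ under $X\sim P$ is $P^q$. We put $\|\zeta\|_{\psi_2}=\inf\{t>0:\E e^{\zeta^2/t^2}\le2\}$. Logarithms are natural, $\wedge$ and $\vee$ denote minimum and maximum, and $\log_+x=0\vee\log x$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are absolute. Throughout, $Z$ is a standard Gaussian vector.

\subsection{Organization}

Section~\ref{sec:main} states the assumptions, the lower bounds and their applications. Section~\ref{sec:bb} reduces the problem to the translates of the estimation error. Section~\ref{sec:geo} states the two geometric inequalities and deduces the lower bounds. Section~\ref{sec:disc} discusses the logarithmic factor. The remaining proofs, including the protocol, are in the appendices.

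\section{Main Results}\label{sec:main}

\subsection{Assumptions}

We first require a neighborhood on which the model is well behaved.

\begin{assumption}\label{as:box}
There are $\theta_0\in\R^d$ and $a,\rho,I_0>0$ such that the sets $\Theta_0=\theta_0+[-a,a]^d$ and $\Theta_1=\Theta_0+\rho B_2$ lie in $\Theta$, and
\[
\KL(P_\theta\|P_{\theta'})\le I_0|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in\Theta_1 .
\]
\end{assumption}

The next assumption approximates the likelihood ratio by a function $s_h$, which need not be linear in the shift $h$.

\begin{assumption}\label{as:score}
For each $\theta\in\Theta_0$ there are functions $s_h$, $|h|\le\rho$, with $s_0=0$ and the following properties. Here $L_h=dP_{\theta+h}/dP_\theta$, and expectations are under $P_\theta$.
\begin{enumerate}
\item \textbf{Likelihood ratio condition}: $\E(L_h-1-s_h)^2+\E\log_+\frac1{2L_h}\le\varepsilon^2|h|^2$.
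\item \textbf{Increment condition}: $\E(s_h-s_{h'})^2\le I_0|h-h'|^2$.
\item \textbf{Variance condition}: $\E\zeta^2\le I_0$ for every \emph{unit combination} $\zeta$, meaning a finite sum
\[
\zeta=\sum_iu_ib_is_{h_i}\qquad\text{with}\qquad\sum_iu_i^2\le1,\quad\sum_ib_i^2h_ih_i^\top\preceq\Id .
\]
\end{enumerate}
\end{assumption}

The simplest choice is $s_h=h^\top S_\theta$, where $S_\theta$ is the score. The unit combinations are then the variables $v^\top S_\theta$ with $|v|\le1$, and the last two conditions reduce to the variance hypothesis of \cite{HOW}. This choice typically has $\varepsilon\asymp\rho$, which in a sub-Gaussian model limits the useful radius to $\sqrt{k/d}$. A nonlinear choice can allow a radius that is nearly constant.

\begin{proposition}\label{prop:models}
There are absolute constants $c_0\in(0,1/8]$ and $C_1\ge1$ such that Assumptions \ref{as:box} and \ref{as:score} hold in the following cases. In (a) and (b) we take $k\le d$, $I_0=C_1$ and $\varepsilon^2=C_1k/d$, and every unit combination also satisfies $\|\zeta\|_{\psi_2}^2\le C_1$.
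\begin{enumerate}
\item[(a)] The Gaussian location model $\mathcal N(\theta,\Id)$ on $\Theta=[-1,1]^d$ and the product Bernoulli model on $\Theta=[0,1]^d$, with $a=1/8$ and $\rho=c_0/\sqrt{\log(ed/k)}$.
\item[(b)] Logistic regression on $\Theta=B_2$, where $X=(z,y)$, $z\sim\mathcal N(0,\Id)$ and $\PP(y=1\mid z)=1/(1+e^{-\theta^\top z})$, with $a=1/(2\sqrt d)$ and $\rho=\frac12\sqrt{k/d}$.
\item[(c)] The multinomial model on $2d$ letters with probabilities $\frac1{2d}\pm\theta_j$, $j\le d$, with $a=\rho=1/(8d)$, $I_0=8d$ and $\varepsilon=0$.
\end{enumerate}
\end{proposition}

\subsection{Main Theorems}

The first theorem needs only second moments, and its budget grows exponentially in $k$.

\begin{theorem}[General lower bound]\label{thm:general}
Let Assumptions \ref{as:box} and \ref{as:score} hold, and put
\[
T=n\big((2^k\wedge d)I_0+d\varepsilon^2\big),\qquad U=n(I_0+\varepsilon^2),\qquad m=1\vee\frac{T\rho^2}{d}.
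\]
Suppose that $Ta^2\ge d\log(ed)$. Then for every seminorm of order $r$,
\begin{equation}\label{eq:main}
R^\star\ge\frac{c\,\w(T,U)}{\log(e+r/m)} .
\end{equation}
If the loss is a symmetric norm and $T\rho^2\ge d\log(ed)$, then
\begin{equation}\label{eq:sym}
R^\star\ge c\sqrt{d/T}\;\E\|Z\|\ge c\,\w(T,U).
\end{equation}
\end{theorem}

Under a sub-Gaussian tail the budget grows only linearly in $k$.

\begin{theorem}[Lower bound for sub-Gaussian models]\label{thm:subg}
Let Assumptions \ref{as:box} and \ref{as:score} hold. Suppose that for some $\Sigma_0\ge I_0$, every unit combination satisfies $\|\zeta\|_{\psi_2}^2\le\Sigma_0$. Then Theorem \ref{thm:general} holds with
\[
T=n\big((k\Sigma_0\wedge dI_0)+d\varepsilon^2\big).
\]
\end{theorem}

The rates of \cite{HOW} are the case $r=1$. Indeed, for the $\ell_1$ norm the inequality $(A^{-1})_{jj}\ge1/A_{jj}$ gives $\w(T,U)\gtrsim d\sqrt{d/T}$. H\"older's inequality then bounds the $\ell_p^p$ risk from below by $c^pd(d/T)^{p/2}$, however small $\rho$ is. At the other extreme, when $T\rho^2\ge d^2$ we obtain $R^\star\gtrsim\w(T,U)$ for every seminorm.

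Our hypotheses are not identical to those of \cite{HOW}. They concern all points of a box and all directions, whereas \cite{HOW} uses only the edges of a cube. On bounded parameter sets we also need $n$ to be larger by a factor $\log(ed)$. A condition of this size is unavoidable for a conclusion of the form $R^\star\gtrsim\sqrt{d/T}\,\E\|Z\|$, since for $\ell_\infty$ the right side is $\sqrt{d\log(ed)/T}$ and cannot exceed the width of the parameter set.

\subsection{Applications}

In the two basic mean estimation problems, $\w$ is also an upper bound.

\begin{theorem}[Mean estimation in every norm]\label{thm:mean}
Consider either model in Proposition \ref{prop:models}(a), with $k\le d$ and $nk\ge Cd\log^2(ed)$. For every seminorm of order $r$,
\[
\frac{c\,\w(nk,n)}{\log\big(e+\frac{rd\log(ed/k)}{nk}\big)}\le R^\star\le C\,\w(nk,n),
\]
and a two-round protocol attains the upper bound. In particular:
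\begin{enumerate}
\item if also $nk\ge d^2\log(ed/k)$, then $R^\star\asymp\w(nk,n)$ for every seminorm;
\item for every symmetric norm, $R^\star\asymp\sqrt{d/(nk)}\,\E\|Z\|$.
\end{enumerate}
\end{theorem}

In case 1, unlimited interaction improves on two rounds by at most a constant factor, whatever the norm. Case 2 gives the following rate, which removes the logarithmic gap left in \cite{ACST} for dense means.

\begin{corollary}[Sup norm]\label{cor:sup}
In the setting of Theorem \ref{thm:mean}, the minimax $\ell_\infty$ risk is of order $\sqrt{d\log(ed)/(nk)}$.
\end{corollary}

For a norm that is not symmetric, the best allocation of precision depends on the norm in a less obvious way.

\begin{corollary}[Weighted sup norm]\label{cor:weighted}
In the same models, let $k=1$, $n\ge Cd^2\log(ed)$, and $\|x\|=\max_j\sigma_j|x_j|$ with $\sigma_1\ge\dots\ge\sigma_d>0$. Then
\[
R^\star\asymp\Big(\frac1n\sum_{j=1}^d\sigma_j^2\log(ej)\Big)^{1/2}.
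\]
\end{corollary}

\begin{proof}
We compute $\w(n,n)$. The diagonal matrix with $A_{jj}\propto\sigma_j^2\log(ej)$ gives the upper bound, since $\E\max_j|Z_j|/\sqrt{\log(ej)}\le C$. Conversely, for a feasible $A$ put $M=\E\|A^{-1/2}Z\|$ and $y_j=2M\sqrt{A_{jj}}/\sigma_j$. Given the earlier coordinates, the $j$-th coordinate of $A^{-1/2}Z$ has variance at least $1/A_{jj}$. Markov's inequality therefore gives $1/2\le\prod_j\PP(|Z_j|\le y_j)$, so $\sum_j\PP(|Z_j|>y_j)\le\log2$. Hence the $j$-th smallest of $y_1,\dots,y_d$ is at least $c\sqrt{\log(ej)}$. By the rearrangement inequality, $4M^2n\ge\sum_j\sigma_j^2y_j^2\gtrsim\sum_j\sigma_j^2\log(ej)$.
\end{proof}

The other two models do not have product form. Substituting Proposition \ref{prop:models} into Theorems \ref{thm:subg} and \ref{thm:general} gives the following bounds for seminorms of order $r$.

\begin{corollary}[Logistic regression]
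If $k\le d$ and $nk\ge2d^2\log(ed)$, then
\[
R^\star\ge\frac{c\,\w(nk,n)}{\log\big(e+rd^2/(nk^2)\big)} .
\]
For symmetric norms, $R^\star\ge c\sqrt{d/(nk)}\,\E\|Z\|$.
\end{corollary}

\begin{corollary}[Multinomial model]
If $\ell=2^k\wedge d$ and $n\ell\ge8d^2\log(ed)$, then
\[
R^\star\ge\frac{c\,\w(nd\ell,nd)}{\log\big(e+rd^2/(n\ell)\big)} .
\]
For symmetric norms, $R^\star\ge c\,\E\|Z\|/\sqrt{n\ell}$.
\end{corollary}

We do not claim that these last two bounds are tight for every norm.

\section{Blackboard Protocols and Translates of the Error}\label{sec:bb}

We shall bound a Bayes risk whose prior does not depend on the protocol. We may therefore fix all public and private randomness and assume that the protocol and the estimator are deterministic. In both theorems,
\begin{equation}\label{eq:TU}
nI_0\le T\le dU .
\end{equation}

\subsection{From transcripts to quantizers}

Let $Q_\theta$ be the law of the transcript. For fixed $X_{-i}=(X_l)_{l\ne i}$, let $q_i(x)$ be the transcript produced when $X_i=x$. This transcript is determined by the $k$ bits that sensor $i$ writes, so $q_i$ takes at most $2^k$ values. The following identity restates the product structure used in \cite[Section 3]{HOW}.

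\begin{lemma}\label{lem:chain}
For $\theta,\theta'\in\Theta_1$,
\[
\KL(Q_\theta\|Q_{\theta'})=\sum_{i=1}^n\E_{X_{-i}\sim P_\theta^{\otimes(n-1)}}\KL(P_\theta^{q_i}\|P_{\theta'}^{q_i}).
\]
\end{lemma}

\begin{proof}
The event $\{Y=y\}$ is a product $\prod_i\mathcal X_{i,y}$, where $\mathcal X_{i,y}$ consists of the samples consistent with the bits of sensor $i$ in $y$. Hence
\[
\log\frac{Q_\theta(Y)}{Q_{\theta'}(Y)}=\sum_i\log\frac{P_\theta(\mathcal X_{i,Y})}{P_{\theta'}(\mathcal X_{i,Y})}.
\]
The set $\mathcal X_{i,Y}$ is the cell of $q_i$ that contains $X_i$. Take the expectation of the $i$-th term conditionally on $X_{-i}$.
\end{proof}

\subsection{Translates of the estimation error}

Let $\lambda=C_0T/d$, where the absolute constant $C_0\ge18$ is chosen in Section~\ref{sec:geo}. Draw
\[
\vartheta\sim\mathcal N(\theta_0,\lambda^{-1}\Id),\qquad\theta=\proj_{\Theta_1}\vartheta,\qquad Y\sim Q_\theta,
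\]
and put $W=\vartheta-\widehat\theta(Y)$. Since $Ta^2\ge d\log(ed)$,
\begin{equation}\label{eq:eta}
\eta:=\PP(\vartheta\notin\Theta_0)\le2d(ed)^{-C_0/2}\le1/d .
\end{equation}
The Bayes risk satisfies
\begin{equation}\label{eq:bayes}
\E\|\widehat\theta-\theta\|\ge\E\|W\|-\E\|\vartheta-\theta\| .
\end{equation}

Write $\mu_h$ for the law of $W+h$, and $\mu=\mu_0$. The map $(x,y)\mapsto x-\widehat\theta(y)$ sends the laws of $(\vartheta,Y)$ and $(\vartheta-h,Y)$ to $\mu$ and $\mu_{-h}$. Also $\KL(\mu_h\|\mu)=\KL(\mu\|\mu_{-h})$. Data processing and the chain rule give
\[
\KL(\mu_h\|\mu)\le\frac\lambda2|h|^2+\E\,\KL\big(Q_{\proj_{\Theta_1}\vartheta}\,\big\|\,Q_{\proj_{\Theta_1}(\vartheta+h)}\big).
\]
The projection is a contraction, so the last divergence is at most $nI_0|h|^2$ by Assumption \ref{as:box}. We use this crude bound when $\vartheta\notin\Theta_0$. For $|h|\le\rho$ we get
\begin{equation}\label{eq:shift}
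\KL(\mu_h\|\mu)\le\Big(\frac\lambda2+n\eta I_0\Big)|h|^2+S(h),\qquad
S(h)=\E\big[\one\{\vartheta\in\Theta_0\}\KL(Q_\vartheta\|Q_{\vartheta+h})\big].
\end{equation}
It remains to bound $S(h)$ and to turn \eqref{eq:shift} into a bound on $\E\|W\|$.

\section{Lower Bounds via Geometric Inequalities}\label{sec:geo}

\subsection{A single quadratic form via Geometric Inequality I}

A test on a cube needs only the sum of the divergences along $d$ edges. We need one matrix that controls all shifts simultaneously. Let
\[
\mathcal B=\{B:\ 0\preceq B\preceq4(U/n)\Id,\ \tr B\le8T/n\}.
\]

\begin{lemma}[Geometric Inequality I]\label{lem:geo1}
Under the hypotheses of Theorem \ref{thm:general} or \ref{thm:subg}, let $\theta\in\Theta_0$ and let $q$ take at most $2^k$ values. There is $B\in\mathcal B$ such that
\[
\KL(P_\theta^q\|P_{\theta+h}^q)\le h^\top Bh\qquad\text{for all }|h|\le\rho .
\]
\end{lemma}

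By Lemma \ref{lem:chain}, $S(h)/n$ is an average of such divergences and of zero. The averaging distribution does not depend on $h$, because the other samples are drawn from $P_\vartheta$. This is what allows arbitrary interaction.

It follows that $S(h)\le nh^\top\bar Bh$ for a single $\bar B\in\mathcal B$ and all $|h|\le\rho$. To see this without a measurable selection, fix finitely many shifts $h_i$. The set of vectors $(x_i)$ with $x_i\le h_i^\top Bh_i$ for a common $B\in\mathcal B$ is closed and convex, so it contains $(S(h_i)/n)_i$. Compactness of $\mathcal B$ then gives one matrix for all shifts.

Put $A=(\lambda+2n\eta I_0)\Id+2n\bar B$. From \eqref{eq:TU}, \eqref{eq:eta} and \eqref{eq:shift},
\begin{equation}\label{eq:A}
\KL(\mu_h\|\mu)\le\tfrac12h^\top Ah\ \text{ for }|h|\le\rho,\qquad
\lambda\Id\preceq A\preceq2C_0U\,\Id,\qquad\tr A\le2C_0T=2\lambda d .
\end{equation}

\subsection{Proof of \eqref{eq:main} via Geometric Inequality II}

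A Gaussian vector with precision $A$ satisfies the first bound in \eqref{eq:A} with equality for all $h$. This suggests the following question.

\begin{question}
If the short translates of a random vector are as hard to distinguish as those of a Gaussian vector, must it be as large as that Gaussian vector in every norm?
\end{question}

The answer depends on the length of the admissible translations.

\begin{lemma}[Geometric Inequality II]\label{lem:geo2}
Let $W$ be an integrable random vector in $\R^d$, and let $\mu_h$ be the law of $W+h$. Suppose that $\KL(\mu_h\|\mu_0)\le|h|^2/2$ whenever $|h|\le\tau$, where $\tau>0$. Then every seminorm satisfies
\[
\E\|Z\|\le C\log\Big(e+\frac d{1\vee\tau^2}\Big)\,\E\|W\| .
\]
\end{lemma}

By \eqref{eq:A}, the vector $A^{1/2}W$ satisfies this hypothesis with $\tau=\rho\sqrt\lambda$, and $1\vee\tau^2\ge m$. By data processing, its orthogonal projection onto any subspace satisfies the hypothesis within that subspace. The seminorm $\|A^{-1/2}\cdot\|$ is a sum of seminorms, each depending only on a projection of rank at most $r$. Applying the lemma to each term gives
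\begin{equation}\label{eq:W}
\E\|W\|\ge\frac{cM}{\log(e+r/m)},\qquad M:=\E\|A^{-1/2}Z\|\ge\frac{\w(T,U)}{\sqrt{2C_0}},
\end{equation}
where $c$ does not depend on $C_0$.

We now bound the last term of \eqref{eq:bayes}. Let $b=\max_{|x|=1}\|x\|$. Since $A\preceq2\lambda d\,\Id$, Lemma \ref{lem:gauss} in Appendix~\ref{app:aux} gives $b\le2M\sqrt{\lambda d}$. Moreover $|\vartheta-\theta|\le|\vartheta-\theta_0|\one\{\vartheta\notin\Theta_0\}$ and $\E|\vartheta-\theta_0|^4\le3d^2/\lambda^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:boundary}
\big(\E\|\vartheta-\theta\|^2\big)^{1/2}\le2b\sqrt{d/\lambda}\;\eta^{1/4}\le4d\eta^{1/4}M .
\end{equation}
We may assume $r\le d$. By \eqref{eq:eta}, a large absolute constant $C_0$ makes \eqref{eq:boundary} at most half of the lower bound on $\E\|W\|$ in \eqref{eq:W}, for all $d\ge1$. Together with \eqref{eq:bayes}, this proves \eqref{eq:main} in both theorems.

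\subsection{Proof of \eqref{eq:sym}}

For symmetric norms, translations along the axes suffice. By \eqref{eq:A}, the set $J=\{j:A_{jj}\le4\lambda\}$ has at least $d/2$ elements. Take $J'\subseteq J$ of size $s\ge1$, and put
\[
t=\tfrac15\sqrt{\log(8s)/\lambda},\qquad E=\{x:\max_{j\in J'}|x_j|<t\}.
\]
The hypothesis $T\rho^2\ge d\log(ed)$ gives $2t\le\rho$. The set $E$ and its $2s$ translates $E\pm2te_j$, $j\in J'$, are disjoint. If $\mu(E)\ge3/4$, then one translate $E+h$ has $\mu$-measure at most $1/(8s)$, and data processing gives
\[
\KL(\mu_h\|\mu)\ge\tfrac34\log(8s)-\log2\ge\tfrac5{12}\log(8s).
\]
But \eqref{eq:A} bounds this divergence by $8\lambda t^2=\frac8{25}\log(8s)$. Hence $\mu(E)<3/4$, and $\E\max_{j\in J'}|W_j|\ge t/4$.

Let $x^*$ be the nonincreasing rearrangement of $(|x_j|)_j$, and let $g_j=\sqrt{\log(ej^{-1}d)}$. For $l\le d$, choose $l'=l\wedge|J|$ disjoint subsets of $J$, each of size $\lfloor|J|/l'\rfloor$. Summing the last bound over these subsets yields
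\[
\sum_{j\le l}\E W_j^*\gtrsim\frac{l\sqrt{\log(ed/l)}}{\sqrt\lambda}\gtrsim\frac1{\sqrt\lambda}\sum_{j\le l}g_j .
\]
By Jensen's inequality and Lemma \ref{lem:fan}, $\E\|W\|\ge\|\E W^*\|\gtrsim\|g\|/\sqrt\lambda$.

Next, $H=d^{-1}\sum_je^{Z_j^2/4}$ satisfies $H\ge1$, $\E H=\sqrt2$ and $(Z_j^*)^2\le4\log(dH/j)\le4g_j^2(1+\log H)$. Thus $\E\|Z\|\lesssim\|g\|$, and so $\E\|W\|\ge c\,\E\|Z\|/\sqrt\lambda$ with $c$ independent of $C_0$. Since $M\le\E\|Z\|/\sqrt\lambda$, the term \eqref{eq:boundary} is again absorbed for large $C_0$. This proves the first inequality in \eqref{eq:sym}. The second holds because $(T/d)\Id$ is feasible in \eqref{eq:w}.

\section{Discussions}\label{sec:disc}

\subsection{The logarithmic factor}

The factor in Lemma \ref{lem:geo2} cannot be replaced by a constant. Let $W$ have independent coordinates with density proportional to $e^{-\cosh x}$. Then
\[
\KL(\mu_h\|\mu_0)=(\E\cosh W_1)\sum_j(\cosh h_j-1)\lesssim|h|^2\qquad\text{for }|h|\le1.
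\]
Yet $\E\|W\|_\infty=O(\log\log d)$, while $\E\|Z\|_\infty\asymp\sqrt{\log d}$.

Nor can the radius in Lemma \ref{lem:geo1} be arbitrarily large. In the Gaussian model, consider the single bit $\one\{|X-\theta|^2>d\}$. A shift with $|h|^2\le\sqrt d$ changes its mean by order $|h|^2/\sqrt d$. For $\rho^2\le\sqrt d$, any dominating matrix therefore has trace at least $c\rho^2$. For bounded $k$, the radius in Proposition \ref{prop:models}(a) is thus optimal up to a factor $\sqrt{\log(ed)}$.

These are limits of the method. We do not know whether $R^\star\asymp\w(nk,n)$ holds for every norm throughout the range $d\log^2(ed)\lesssim nk\lesssim d^2\log(ed/k)$. Our bounds there differ by at most a factor $O(\log(ed))$.

\subsection{Comparison with Assouad's lemma and Fisher information}

For the $\ell_\infty$ loss on the cube $\theta_0+\delta\{\pm1\}^d$, the separation constant of \cite{HOW} is at most $2\delta/d$. The bound of \cite{HOW} in the Gaussian model is then at most of order $\delta\exp(-cnk\delta^2/d)\lesssim\sqrt{d/(nk)}$, which is below the rate in Corollary \ref{cor:sup}.

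Fisher information alone has the same limitation. The density $\prod_j\cos^2(\pi x_j/2)$ on $[-1,1]^d$ has Fisher information matrix $\pi^2\Id$, yet its samples have $\ell_\infty$ norm at most $1$. A bound that matches the Gaussian value in every norm must use more than this matrix. Lemma \ref{lem:geo1} supplies information about translations of positive length, at the same order of trace.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[see \cite{LT,BLM}]\label{lem:gauss}
Let $\|\cdot\|$ be a seminorm.
\begin{enumerate}
\item If $0\preceq\Sigma\preceq\Sigma'$ and $p\ge1$, then $\E\|\Sigma^{1/2}Z\|^p\le\E\|\Sigma'^{1/2}Z\|^p$.
\item We have $\max_{|x|=1}\|x\|\le\sqrt{\pi/2}\,\E\|Z\|$. Hence, by the Gaussian Poincar\'e inequality, $\E\|Z\|^2\le3(\E\|Z\|)^2$.
\item If $\zeta_l$ are independent centered real variables, $x_l$ are fixed vectors, and $g_l$ are standard Gaussian variables independent of each other and of $(\zeta_l)$, then $\E\|\sum_l\zeta_lx_l\|^2\le2\pi\,\E\|\sum_lg_l\zeta_lx_l\|^2$.
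\end{enumerate}
\end{lemma}

\begin{lemma}[Gaussian and convex concentration; see \cite{BLM}]\label{lem:conc}
Let $X$ have independent coordinates that are either all Gaussian with variance $1$ or all $[0,1]$-valued. If $f$ is convex and $1$-Lipschitz, then $\|f(X)-\E f(X)\|_{\psi_2}\le C$.
\end{lemma}

\begin{lemma}[Ky Fan; see {\cite[Chapter IV]{Bhatia}}]\label{lem:fan}
Let $x,y$ be nonnegative nonincreasing vectors with $\sum_{j\le l}x_j\le\sum_{j\le l}y_j$ for all $l$. Then $\|x\|\le\|y\|$ for every symmetric norm.
\end{lemma}

\section{Proof of Main Lemmas}

\subsection{Proof of Lemma \ref{lem:geo1}}

Put $V(h)=\E(\E[s_h\mid q])^2$. Let $\Gamma=2^kI_0$ for Theorem \ref{thm:general} and $\Gamma=2k\Sigma_0$ for Theorem \ref{thm:subg}. We first show that, for finitely many shifts,
\begin{equation}\label{eq:dual}
\sum_ib_i^2h_ih_i^\top\preceq\Id\quad\Longrightarrow\quad\sum_ib_i^2V(h_i)\le\Gamma .
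\end{equation}
The sum on the right equals $\sum_yp_y|\E[\Xi\mid q=y]|^2$, where $\Xi=(b_is_{h_i})_i$ and $p_y=P_\theta(q=y)$. For every unit vector $u$, the variable $u^\top\Xi$ is a unit combination. As in \cite[Lemmas 3 and 4]{HOW}, we apply Jensen's inequality on the cell $\{q=y\}$ to $x^2$ or to $e^{x^2/\Sigma_0}$. In the two cases this gives
\[
|\E[\Xi\mid q=y]|^2\le I_0/p_y\qquad\text{and}\qquad|\E[\Xi\mid q=y]|^2\le\Sigma_0\log(2/p_y).
\]
Summing over at most $2^k$ cells proves \eqref{eq:dual}.

Now fix finitely many nonzero shifts $h_i$, and minimize $\tr B_0$ subject to $B_0\succeq0$ and $h_i^\top B_0h_i\ge V(h_i)$. This semidefinite program is strictly feasible, and its dual maximizes the sum in \eqref{eq:dual} under the constraint there. Its value is therefore at most $\Gamma$. (This is the duality behind Pietsch's domination theorem.) By compactness, a single $B_0\succeq0$ with $\tr B_0\le\Gamma$ satisfies $V(h)\le h^\top B_0h$ for all $|h|\le\rho$.

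Let $B_1$ be obtained from $B_0$ by replacing each eigenvalue $x$ by $x\wedge I_0$. Let $h'$ be the projection of $h$ onto the eigenspaces of $B_0$ with eigenvalue at most $I_0$. By the increment condition,
\[
V(h)\le2V(h')+2I_0|h-h'|^2\le2h^\top B_1h,\qquad\tr B_1\le\Gamma\wedge dI_0 .
\]

Finally, for all $x>0$,
\[
x-1-\log x\le(x-1)^2+\log_+\frac1{2x}.
\]
For $x\ge1/2$ this follows by differentiation, and for $x<1/2$ it follows from $x-1+\log2\le1/4$. Apply it to $\bar L=\E[L_h\mid q]$, which has mean $1$. The last term is convex in $x$, so Jensen's inequality and the likelihood ratio condition give
\[
\KL(P_\theta^q\|P_{\theta+h}^q)=\E[\bar L-1-\log\bar L]\le2V(h)+2\varepsilon^2|h|^2 .
\]
The matrix $B=4B_1+2\varepsilon^2\Id$ lies in $\mathcal B$ and has the required property. \qed

\subsection{Proof of Lemma \ref{lem:geo2}}

Put $\omega=\E\|W\|$ and $\bar\tau=1\vee\tau$. Write $\|x\|=\max_{v\in K}\langle v,x\rangle$, where $K$ is compact, convex and symmetric about the origin. Choose a measurable $\xi=\xi(Z)\in K$ with $\langle\xi,Z\rangle=\|Z\|$.

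Pinsker's inequality, applied along a subdivided segment, gives
\begin{equation}\label{eq:tv}
\TV(\mu_h,\mu_0)\le|h|/2\qquad\text{for all }h\in\R^d .
\end{equation}
If a real variable $\zeta$ is within total variation $1/2$ of $\zeta+\delta$, then comparing their probabilities of exceeding $\delta/2$ shows that
\begin{equation}\label{eq:1d}
\PP(|\zeta|\ge\delta/2)\ge1/2 .
\end{equation}
Taking $\zeta=\langle v,W\rangle$ and $\delta=|v|$ gives $|v|\le4\omega$ for all $v\in K$. In particular we may assume $\omega>0$.

We shall approximate $\xi$ in Step 1 and $Z$ in Step 2, and then bound the inner product of the two remainders.

\subsubsection*{Step 1: Stopped chaining}

We construct a random vector $\widehat\xi\in K$ such that
\begin{equation}\label{eq:step1}
\E\langle\widehat\xi,Z\rangle\le122\omega,\qquad\E|\xi-\widehat\xi|\le49\omega/\bar\tau .
\end{equation}
If $\tau<1$, take $\widehat\xi=0$. Otherwise let $W_1,W_2,\dots$ be copies of $W$, independent of each other and of $Z$. Put $t_i=2^i/\omega$ and
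\[
\xi_0=0,\qquad\xi_i=\proj_K(\xi+W_i/t_i)\ \ (i\ge1),\qquad D_i=\E|\xi-\xi_i|^2 .
\]

\emph{Distortion.} For $t>0$ let
\[
\Phi(t)=\max_{v\in K}\Big\{\langle W_1,v-\xi\rangle-\frac t2|v-\xi|^2\Big\}\in[0,2\|W_1\|].
\]
The maximizer is $v_t=\proj_K(\xi+W_1/t)$. Using it as a competitor at $t/2$ gives $\Phi(t/2)-\Phi(t)\ge\frac t4|v_t-\xi|^2$. Taking expectations and telescoping, we get $\sum_{i\ge1}t_iD_i\le8\omega$. Since $t_0D_0\le16\omega$,
\begin{equation}\label{eq:area}
\sum_{i\ge0}t_iD_i\le24\omega .
\end{equation}

\emph{Information.} We stop before a long translation is needed. Let
\[
\sigma=\inf\{i\ge0:t_{i+1}|\xi-\xi_i|>\tau\},\qquad\bar\xi_i=\xi_{i\wedge\sigma},\qquad J_i=\one\{\sigma\ge i\},
\]
and let $\mathcal F_i=(J_l,\bar\xi_l)_{l\le i}$. If $J_i=0$, then $\bar\xi_i=\bar\xi_{i-1}$. If $J_i=1$, then
\[
\bar\xi_i=\proj_K\big(\bar\xi_{i-1}+(h+W_i)/t_i\big),\qquad h=t_i(\xi-\xi_{i-1}),\quad|h|\le\tau .
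\]
The noise $W_i$ is independent of $(Z,\mathcal F_{i-1},J_i)$. Compare the conditional law of $\bar\xi_i$ with the law obtained by setting $h=0$, which does not involve $Z$. The hypothesis of the lemma then bounds the conditional mutual information:
\[
I(Z;\bar\xi_i\mid\mathcal F_{i-1},J_i)\le\tfrac12t_i^2D_{i-1}.
\]
Each $J_i$ carries at most $\log2$ nats, so by the chain rule
\[
I(Z;\mathcal F_i)\le i\log2+\frac12\sum_{l=1}^it_l^2D_{l-1}.
\]

\emph{Chaining.} Let $\Delta_i=\bar\xi_i-\bar\xi_{i-1}$, so that $\E|\Delta_i|^2\le2(D_i+D_{i-1})$. The variable $\exp(t_i\langle\Delta_i,Z\rangle-t_i^2|\Delta_i|^2/2)$ has mean $1$ under the product of the laws of $Z$ and $\mathcal F_i$. The Donsker--Varadhan inequality gives
\[
\E\langle\Delta_i,Z\rangle\le\frac{I(Z;\mathcal F_i)}{t_i}+t_i(D_i+D_{i-1}).
\]
We sum over $1\le i\le N$, using $\sum_{i\ge l}1/t_i=2/t_l$ and \eqref{eq:area}:
\[
\E\langle\bar\xi_N,Z\rangle\le2\omega+5\sum_{i\ge0}t_iD_i\le122\omega .
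\]
On $\{\sigma<N\}$ we have $|\xi-\xi_\sigma|\le t_{\sigma+1}|\xi-\xi_\sigma|^2/\tau$. Hence
\[
\E|\xi-\bar\xi_N|\le\frac2\tau\sum_{i\ge0}t_iD_i+\sqrt{D_N}\le\frac{48\omega}\tau+\sqrt{D_N}.
\]
Since $D_N\to0$, the choice $\widehat\xi=\bar\xi_N$ with large $N$ proves \eqref{eq:step1}.

\subsubsection*{Step 2: Splitting the Gaussian vector}

We show that for every integer $p\ge1$ there are functions $V_1,V_2$ of $Z$ with
\begin{equation}\label{eq:step2}
Z=V_1+V_2,\qquad\E\|V_1\|\le128p\,\omega,\qquad(\E|V_2|^2)^{1/2}\le32p2^{-p}\sqrt d .
\end{equation}
Take $W$ independent of $Z$ and put
\[
W'=Z-\E[Z\mid Z+W]=\E[W\mid Z+W]-W .
\]
The two expressions give $\E|W'|^2\le d$ and $\E\|W'\|\le2\omega$. Replacing $(Z,W)$ by $(Z+h,W-h)$ leaves $Z+W$ unchanged and adds $h$ to the first expression. By \eqref{eq:tv} and its Gaussian analogue, $W'+h$ is within total variation $|h|$ of $W'$. Then \eqref{eq:1d} with $\delta=1/2$ gives
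\[
G:=\E[W'Z^\top]=\E[W'W'^\top]\succeq\Id/32 .
\]
The function $F(z)=\E[W'\mid Z=z]$ satisfies $\E\|F(Z)\|\le2\omega$ and $\E|F(Z)|^2\le d$. Its Hermite component of degree one is $Gz$.

We isolate this component with Pisier's multiplier. By Bernstein's inequality, a polynomial $f$ of degree at most $p$ satisfies $|f'(0)|\le2p\max_{|x|\le1/2}|f(x)|$. The Hahn--Banach theorem gives a signed measure $\nu$ on $[-1/2,1/2]$, of total variation norm at most $2p$, with $\int f\,d\nu=f'(0)$ for all such $f$. Define
\[
H(z)=\int\E F\big(xz+\sqrt{1-x^2}\,Z'\big)\,\nu(dx),
\]
where $Z'$ is standard Gaussian. By Jensen's inequality, $\E\|H(Z)\|\le4p\omega$. The degree-$j$ Hermite component of $H$ is that of $F$ multiplied by $\int x^j\,d\nu$. This multiplier equals $1$ for $j=1$, vanishes for the other $j\le p$, and has modulus at most $p2^{-p}$ for $j>p$. Therefore
\[
\E|H(Z)-GZ|^2\le p^24^{-p}d .
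\]

Since $(32G)^2\succeq\Id$, we can realize $32GZ=Z_1+Z_2$, where $Z_1$ is standard Gaussian and $Z_2$ is an independent centered Gaussian vector. Then
\[
Z_1=32\,\E[H(Z)\mid Z_1]+32\,\E[GZ-H(Z)\mid Z_1].
\]
Jensen's inequality gives \eqref{eq:step2} for $Z_1$, and hence for $Z$.

\subsubsection*{Step 3: Conclusion}

Choose $p\le C\log(e+d/\bar\tau^2)$ with $32p2^{-p}\sqrt d\le\bar\tau$. The event $E=\{|V_2|>8\bar\tau\}$ then has probability at most $1/64$. Since $\xi-\widehat\xi\in2K$,
\[
\|Z\|=\langle\widehat\xi,Z\rangle+\langle\xi-\widehat\xi,Z\rangle
\le\langle\widehat\xi,Z\rangle+2\|V_1\|+8\bar\tau|\xi-\widehat\xi|+2\|Z\|\one_E .
\]
By Lemma \ref{lem:gauss}, the last term has expectation at most $\frac{2\sqrt3}8\E\|Z\|\le\frac12\E\|Z\|$. Now \eqref{eq:step1} and \eqref{eq:step2} give $\frac12\E\|Z\|\le(122+256p+392)\omega$. \qed

\section{Proof of Proposition \ref{prop:models}}

\noindent\textbf{Gaussian location and product Bernoulli models.} Let $\theta_0$ be the center of $\Theta$. In the Bernoulli case $\Theta_1\subseteq[1/4,3/4]^d$, so Assumption \ref{as:box} holds in both models. For $\theta\in\Theta_0$ and $|h|\le\rho$,
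\[
\log L_h=\langle\gamma(h),X-\theta\rangle-\kappa(h),\qquad\kappa(h)=\KL(P_\theta\|P_{\theta+h}).
\]
Here $\gamma_j(h)=h_j$ in the Gaussian model, and $\gamma_j(h)=\operatorname{logit}(\theta_j+h_j)-\operatorname{logit}\theta_j$ in the Bernoulli model. In both cases $\gamma$ and $\kappa$ are $C$-Lipschitz on $\rho B_2$. Also $|\gamma_j(h)-\alpha_jh_j|\le Ch_j^2$, where $|\alpha_j|\le C$ and $\alpha_j$ does not depend on $h$. We choose
\[
s_h=L_h\wedge e-\E[L_h\wedge e].
\]
The function $\varphi(x)=e^x\wedge e$ is $e$-Lipschitz, which gives the increment condition.

Let $\sum_ib_i^2h_ih_i^\top\preceq\Id$ and $|v|=1$. By the Cauchy--Schwarz inequality and $|h_i|\le1$,
\begin{equation}\label{eq:gamma}
\sum_ib_i^2\langle\gamma(h_i),v\rangle^2
\le2\sum_ib_i^2\Big(\sum_j\alpha_jh_{ij}v_j\Big)^2+C\sum_jv_j^2\sum_ib_i^2h_{ij}^2\le C .
\end{equation}
Both $e(x-1)_+$ and $\varphi(x)+e(x-1)_+$ are convex and $e$-Lipschitz, and $\varphi$ is their difference. Group the terms of a unit combination by the signs of their coefficients. This writes it as a difference of two centered convex functions of $X$. By \eqref{eq:gamma}, each of these functions has increments at most
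\[
e\sum_i|u_ib_i|\,|\langle\gamma(h_i),x-x'\rangle|\le C|x-x'| .
\]
Lemma \ref{lem:conc} gives $\|\zeta\|_{\psi_2}\le C$, which also implies the variance condition.

Finally, $L_h-1-s_h$ is the centered version of $(L_h-e)_+$, and $\|\log L_h\|_{\psi_2}\le C|h|$. The left side of the likelihood ratio condition is therefore at most
\[
C\,\E\big[e^{2|\log L_h|}\one\{|\log L_h|\ge1/2\}\big]\le Ce^{-c/|h|^2}\le C|h|^2e^{-c/(2\rho^2)}.
\]
For small $c_0$ this is at most $C|h|^2k/d$.

\medskip
\noindent\textbf{Logistic regression.} Take $\theta_0=0$, so that $\Theta_1\subseteq B_2$, and take $s_h=h^\top S_\theta$. As a function of $\theta^\top z$, the log-likelihood has first derivative bounded by $1$ and second derivative bounded by $1/4$. Hence $\KL(P_\theta\|P_{\theta'})\le|\theta-\theta'|^2/8$, and
\[
|v^\top S_\theta|\le|v^\top z|,\qquad|\log L_h|\le|h^\top z|,\qquad|\log L_h-s_h|\le(h^\top z)^2/8 .
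\]
The first inequality gives the increment, variance and sub-Gaussian conditions. The other two give
\[
|L_h-1-s_h|\le(h^\top z)^2e^{|h^\top z|},\qquad\log_+\frac1{2L_h}\le C(h^\top z)^4 .
\]
The left side of the likelihood ratio condition is thus at most $C|h|^4\le C|h|^2k/d$.

\medskip
\noindent\textbf{Multinomial model.} Take $\theta_0=0$. On $\Theta_1$ every letter has probability at least $1/(4d)$, so $\KL(P_\theta\|P_{\theta'})\le\chi^2(P_\theta\|P_{\theta'})\le8d|\theta-\theta'|^2$. The function $s_h=L_h-1$ is linear in $h$, with $\E s_h^2\le8d|h|^2$. For $\theta\in\Theta_0$ and $|h|\le\rho$ we have $L_h\ge2/3$, so we may take $\varepsilon=0$. \qed

\section{Proof of Theorem \ref{thm:mean}}

By Proposition \ref{prop:models}(a), Theorem \ref{thm:subg} applies with $T=2C_1nk$ and $U\le2C_1n$. The assumption $nk\ge Cd\log^2(ed)$ gives both $Ta^2\ge d\log(ed)$ and $T\rho^2\ge d\log(ed)$. This proves the lower bounds. For the upper bound we first analyze a single round of dithered one-bit quantization.

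\begin{lemma}\label{lem:round}
Let $v_1,\dots,v_d$ be an orthonormal basis and let $x_0\in\R^d$. Let $n_j$ be integers with $\log^2(ed)\le n_j\le N$ and $\sum_jn_j\le kN$, and put $A=\sum_jn_jv_jv_j^\top$. In either model there is a simultaneous protocol with $N$ sensors such that, for all $\theta$ and all seminorms,
\[
\big(\E\|\widehat\theta-\theta\|^2\big)^{1/2}\le C(1+\Delta^2)\,\E\|A^{-1/2}Z\|,\qquad\Delta=\max_j|\langle v_j,\theta-x_0\rangle| .
\]
\end{lemma}

\begin{proof}
Place the sensors on a cycle, and let $\mathcal S_1,\dots,\mathcal S_d$ be consecutive arcs of lengths $n_1,\dots,n_d$. Each sensor lies in at most $k$ arcs. For $i\in\mathcal S_j$ put $z_{ij}=\langle v_j,X_i-x_0\rangle$. Sensor $i$ sends $\one\{z_{ij}>\chi_{ij}\}$, where the $\chi_{ij}$ are independent public standard Cauchy variables. Define
\[
\widehat z_{ij}=\pi(1+\chi_{ij}^2)\big(\one\{z_{ij}>\chi_{ij}\}-\one\{0>\chi_{ij}\}\big),\qquad
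\widehat\theta=x_0+\sum_j\frac{v_j}{n_j}\sum_{i\in\mathcal S_j}\widehat z_{ij}.
\]
Given the samples, the errors $e_{ij}=\widehat z_{ij}-z_{ij}$ are independent and centered, and $|e_{ij}|\le C(1+z_{ij}^2)$. With $M_i=\sum_{j:\,i\in\mathcal S_j}v_jv_j^\top/n_j$,
\[
\widehat\theta-\theta=\sum_iM_i(X_i-\theta)+\sum_j\frac{v_j}{n_j}\sum_{i\in\mathcal S_j}e_{ij},\qquad\sum_iM_i^2=A^{-1}.
\]

In the Gaussian model the first term has law $\mathcal N(0,A^{-1})$. In the Bernoulli model, symmetrize the coordinates of the $X_i-\theta$ by Lemma \ref{lem:gauss}. The result is conditionally Gaussian with covariance at most $A^{-1}$. In both cases the first term has mean squared norm at most $C(\E\|A^{-1/2}Z\|)^2$.

Symmetrize the second term conditionally on the samples. The result is conditionally Gaussian with covariance at most $\Lambda A^{-1}$, where
\[
\Lambda=\max_j\frac1{n_j}\sum_{i\in\mathcal S_j}e_{ij}^2\le C\Big(1+\Delta^4+\max_j\frac{f_j^4}{n_j}\Big),\qquad
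f_j=\Big(\sum_{i\in\mathcal S_j}\langle v_j,X_i-\theta\rangle^4\Big)^{1/4}.
\]
Each $f_j$ is a convex $1$-Lipschitz function of the samples, with $\E f_j\le Cn_j^{1/4}$. Lemma \ref{lem:conc} and a union bound give $\E\max_j|f_j-\E f_j|^4\le C\log^2(ed)$. Since $n_j\ge\log^2(ed)$, we get $\E\Lambda\le C(1+\Delta^4)$. Lemma \ref{lem:gauss} completes the proof.
\end{proof}

Fix a matrix $A$ that is feasible for $\w(nk,n)$, with eigenvalues $\alpha_j$ and orthonormal eigenvectors $v_j$. Each round uses $N=\lfloor n/2\rfloor$ new sensors. We may assume $nk\ge16d\log^2(ed)$.

In the first round, apply Lemma \ref{lem:round} with the standard basis, $x_0=0$ and $n_j=\lceil nk/(16d)\rceil$. Here $\Delta\le1$. Measuring the error of the resulting estimate $\widetilde\theta$ in the norm $\max_j|\langle v_j,\cdot\rangle|$ gives
\[
\E\max_j\langle v_j,\widetilde\theta-\theta\rangle^2\le\frac{Cd\log(ed)}{nk}\le C .
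\]

In the second round, use the basis $(v_j)$, the center $x_0=\widetilde\theta$, and $n_j=\lceil(\alpha_j+nk/d)/16\rceil$. These integers satisfy $n_j\le n/4\le N$ and $\sum_jn_j\le nk/4\le kN$, as do the smaller integers of the first round. Also $\sum_jn_jv_jv_j^\top\succeq A/16$. Applying Lemma \ref{lem:round} conditionally on the first round gives
\[
\E\|\widehat\theta-\theta\|\le C\Big(1+\E\max_j\langle v_j,\widetilde\theta-\theta\rangle^2\Big)\E\|A^{-1/2}Z\|\le C\,\E\|A^{-1/2}Z\| .
\]
Taking the infimum over $A$ proves the upper bound. \qed

\end{document}
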